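# An Arrhenius law for Lagrangian flow map distillation in function space

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian map distillation trains a few-step generator by penalizing the residual of a probability flow equation along the student's own paths. Its Wasserstein guarantee contains a factor $e^{\Lambda}$, where $\Lambda$ is the time-integrated one-sided Lipschitz constant of the teacher. We show that this factor is also a training time. We study the gradient flow of the loss in function space, with an exact teacher and no stop-gradient, on one-dimensional targets obtained by adding small Gaussian noise to a compactly supported measure. If the initial student misallocates mass across a widest gap in the support, its error stays of order one until time $e^{(1-o(1))\Lambda}$ and vanishes after time $e^{(1+o(1))\Lambda}$. For a centered, unequal mixture of two unit-covariance Gaussians at distance $\sqrt d$ in $\mathbb R^d$, standard initializations miss the lighter mode until time $e^{(1-o(1))d/8}$, and this exponent is sharp. On the same targets, Eulerian distillation converges at a universal rate, and detaching the teacher makes the Lagrangian training time polynomial.

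## 1 Introduction

Flow-based generative models draw a sample by integrating an ordinary differential equation [3, 4]. Consistency models and their relatives replace the integration by a few learned jumps [5]. Boffi, Albergo and Vanden-Eijnden [1] organized these methods around the two-time flow map and gave two losses for distilling it from a velocity field, one Lagrangian and one Eulerian.

Both losses are minimized by the true flow map, but their error bounds differ. The Eulerian bound has a universal constant. The Lagrangian bound on $W_2$ contains $\exp\int_0^1|C_t|\,dt$, where $C_t$ is the one-sided Lipschitz constant of the teacher [1, Propositions 3.9 and 3.10]. This factor is very large when the modes of the target are well separated. The Lagrangian loss nevertheless performed better in the experiments of [1], whose authors suggest that it copes better with nearly singular maps. One may therefore hope that the exponential factor has no bearing on training.

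We show that, for a student of unlimited capacity trained by gradient flow, this factor can determine the training time. Our contributions are as follows.

- **An Arrhenius law.** For one-dimensional targets with small Gaussian smoothing, a generated sample needs training time at least $\rho_1(z)^{-1+o(1)}$ to advance to a point $z$ in the near half of a gap. Here $\rho_1$ is the target density. The bound holds for every bounded pointwise learning rate.
- **A sharp cutoff.** If mass must cross a widest gap, the training time is $e^{(1+o(1))\Lambda}$ with $\Lambda=\int_0^1C_t\,dt$. This happens although the loss has no spurious critical points.
- **Steps and weights.** For a two-Gaussian target in $\mathbb R^d$, polynomial training time requires $\Omega(\sqrt{d/\log d})$ equally spaced sampling steps. In one dimension, no time weight that is bounded above and below by powers of the noise level removes the exponential.
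- **Two fast alternatives.** In the same model of training, the Eulerian loss converges at a rate independent of the target. On our targets, the Lagrangian loss with a detached teacher converges in polynomial time.

All results concern function space. We make no claim about finite networks, whose shared parameters couple different samples.

## 2 Related Work

**Error bounds for flow maps.** The guarantees of [1] were extended to self-distillation in [2]. They convert a small loss into a small error, but do not say how long it takes to make the loss small.

**Training dynamics.** The closest works are those of Shen et al. [6] and Nath et al. [7], whose function-space viewpoint we adopt. They analyze objectives in which the teacher and the derivatives of the student are all detached. The resulting equations are of first order, are solved along characteristics, and converge exponentially fast. In [7] the Lipschitz constant enters the Lagrangian estimate through an exponential prefactor, which delays convergence only by a time linear in that constant. *We treat the full gradient, as written in Algorithm 1 of [1], and find that the time itself is exponential.*

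**Residual losses.** Rohrhofer et al. [8] observed that unstable equilibria attract and slow the training of physics-informed networks. Causal time weights have been proposed as a remedy for related failures [9]. Chen and Liu [10] proved an exponential lower bound for a gradient flow that learns transport along an annealing path of large Wasserstein length. Our paths have polynomial length and a known velocity, so the obstruction comes from the distillation loss.

**Metastability.** The Lagrangian loss is a Freidlin–Wentzell action [11], and its gradient flow is a reaction–diffusion equation. Exponentially slow layer motion in such equations is classical [12, 13], as is the use of moving sub- and supersolutions. We borrow both ideas. The new step is to bound the speed of the layer by the data density for an arbitrary one-dimensional mixture, without assuming that the initial student is near a metastable state.

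## 3 Training Dynamics of Map Distillation

Appendix A collects the properties of the teacher that we need. Appendix B contains the proofs for this section.

### 3.1 Interpolant and teacher

Let $I_t=(1-t)x_0+tx_1$, where $x_0\sim\mathsf N(0,\mathrm{Id})$ and $x_1\sim\rho_1$ are independent, and let $\rho_t$ be the density of $I_t$. The teacher is the exact drift $b_t(y)=\mathbb E[x_1-x_0\mid I_t=y]$, and $X_{s,t}$ is its flow map. Until Section 3.5 we work in one dimension.

**Assumption 3.1.** *The target is $\rho_1=\mu*\mathsf N(0,\sigma^2)$, where $0<\sigma\le1$ and the support $S$ of $\mu$ lies in $[-R,R]$ with $R\ge1$.*

A *gap* is a bounded component $(a,a')$ of $\mathbb R\setminus S$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A dot denotes $\partial_t$, and $b_t'=\partial_yb_t$. Set

$$
\sigma_t^2=(1-t)^2+t^2\sigma^2,\qquad C_t=\sup_y b_t'(y),\qquad \Lambda=\int_0^1C_t\,dt,\qquad L=12(R/\sigma)^5 .
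$$

Thus $C_t$ is the best constant in Assumption 3.3 of [1]. The quantities $\Lambda$ and $\int_0^1|C_t|\,dt$ differ by $O(1+\log(1/\sigma))$, since $C_t\ge\dot\sigma_t/\sigma_t$ by (A.1).

### 3.2 Gradient flow of the Lagrangian loss

The *residual* of a path $v$ is $r[v]=\dot v-b_t(v)$. For a smooth weight $w_t>0$, the Lagrangian loss for forward maps is

$$
\mathcal L_{\mathsf{LMD}}(\hat X)=\frac12\iint_{s\le t} w_t\,\mathbb E\big|\partial_t\hat X_{s,t}(I_s)-b_t(\hat X_{s,t}(I_s))\big|^2\,ds\,dt .
$$

We take its gradient in $L^2(\rho_s(x)\,dx\,ds\,dt)$. The gradient acts separately on each path $t\mapsto\hat X_{s,t}(x)$. Integration by parts shows that the negative gradient at a path $v$ is

$$
\mathcal N[v]=\partial_t\big(w\,r[v]\big)+\nabla b_t(v)^{\mathsf T}\,w\,r[v],
\tag{3.1}
$$

with the natural boundary condition $r[v]=0$ at the last trained time.

**Definition 3.2 (Training run).** *A training run on $[s,t_1]$ is a family of maps $\hat X^\tau_{s,t}$, measurable in the seed $x$, such that $u(t,\tau)=\hat X^\tau_{s,t}(x)$ solves*

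$$
\partial_\tau u=\eta\,\mathcal N[u],\qquad u(s,\tau)=x,\qquad r[u](t_1,\tau)=0 .
\tag{3.2}
$$

*The solution is continuous for $\tau\ge0$ and classical for $\tau>0$, $t>s$. The learning rate $\eta$ is any function of $(s,t,x,\tau)$ with values in $[0,1]$. The run is plain if $\eta\equiv1$.*

Unless stated otherwise, $w\equiv1$ and $[s,t_1]=[0,1]$. We write $\hat\rho_1^\tau$ for the law of $\hat X^\tau_{0,1}(x_0)$.

The plain run is a semilinear heat equation. It exists for all $\tau$, because Lemma B.1 traps it between two teacher trajectories. Gradient flow on the function $v$ in the ansatz $\hat X_{s,t}(x)=x+(t-s)v_{s,t}(x)$ of [1] corresponds to $\eta=(t-s)^2$.

We assume that the initialization $\hat X^0_{0,t}(x)$ is continuous in $t$, does not depend on $\sigma$, and is bounded in absolute value by $R(1+|x|)$. Two examples are the *identity* $\hat X^0_{s,t}(x)=x$ and the *warm start* $\hat X^0_{s,t}(x)=x+(t-s)b_s(x)$. At $s=0$ the warm start equals $(1-t)x+t\,\mathbb E x_1$.

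The loss has no spurious critical points. Indeed, $\mathcal N[u]=0$ is a linear equation for $w\,r[u]$ with zero terminal value, so it forces $r[u]\equiv0$.

### 3.3 Crossing a gap

**Theorem 3.3 (Arrhenius law).** *Fix $\mu$, an initialization, a seed $x$ and $\varepsilon\in(0,1)$. Let $(a,a')$ be a gap with midpoint $c$, and let $z\in(a,c]$. The following hold for all sufficiently small $\sigma$.*

*(i) If $\hat X^0_{0,1}(x)<z$, then every training run satisfies*

$$
\hat X^\tau_{0,1}(x)<z\qquad\text{for all }\ \tau\le\exp\Big((1-\varepsilon)\frac{(z-a)^2}{2\sigma^2}\Big).
$$

*(ii) If $\Phi(x)>\mu((-\infty,a])$ and no gap to the left of $a$ is wider than $2(z-a)$, then the plain run satisfies*

$$
\hat X^\tau_{0,1}(x)\ge z\qquad\text{for all }\ \tau\ge\exp\Big((1+\varepsilon)\frac{(z-a)^2}{2\sigma^2}\Big).
$$

*The mirror statements hold for the right half of the gap.*

The first hypothesis in (ii) says that the teacher sends $x$ to the right of the gap. Since $-\log\rho_1(z)\sim(z-a)^2/2\sigma^2$, the passage time is $\rho_1(z)^{-1+o(1)}$ whenever both parts apply. This is the exponent of Kramers' law for Langevin dynamics in the potential $-\log\rho_1$ [11].

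The theorem also locates the misplaced samples. Suppose there is only one gap, and consider a sample that starts at or to the left of $a$ but belongs on the right. For $0<h<c-a$, its position at training time $e^{h^2/2\sigma^2}$ converges to $a+h$. Further training first moves it away from the data.

The proof rests on the following picture. A misplaced path can pay once, early on, to join a teacher trajectory that runs between the modes. It can then follow that trajectory to the wrong side at no cost. The correcting force must be transmitted along this unstable stretch, and it arrives weakened by the factor $\rho_1(z)$.

### 3.4 Wasserstein error

The next bound is nonasymptotic. It also covers the *detached* run, in which a stop-gradient is placed on the teacher term, as in [2]. This is the plain run with the second term of (3.1) deleted.

**Proposition 3.4 (Convergence).** *There is a universal constant $C$ such that, under Assumption 3.1 and for $\delta\in(0,1]$, the plain run satisfies*

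$$
\mathbb E\big|\hat X^\tau_{0,1}(x_0)-X_{0,1}(x_0)\big|^2\le CR^2\delta\qquad\text{for all }\ \tau\ge30L^4e^{\Lambda}/\delta^2 .
$$

*The detached run satisfies the same estimate for all $\tau\ge30L^4/\delta^2$.*

For the full gradient, the factor $e^\Lambda$ cannot be improved.

**Corollary 3.5 (Cutoff).** *Fix $\mu$, an initialization and $\varepsilon\in(0,1)$. Suppose that $S$ has a widest gap, of width $g>0$ and midpoint $c$. Then $\Lambda=(1+o(1))\,g^2/8\sigma^2$ as $\sigma\to0$. Suppose also that*

$$
\kappa=\mathbb P\big(\hat X^0_{0,1}(x_0)<c\big)-\mu\big((-\infty,c)\big)>0,
$$

*or that the mirror condition holds. Then every training run satisfies*

$$
\liminf_{\sigma\to0}\ \inf_{\tau\le e^{(1-\varepsilon)\Lambda}}W_2^2(\hat\rho_1^\tau,\rho_1)\ge\frac{\kappa g^2}{4},
$$

*while the plain run satisfies*

$$
\lim_{\sigma\to0}\ \sup_{\tau\ge e^{(1+\varepsilon)\Lambda}}W_2^2(\hat\rho_1^\tau,\rho_1)=0 .
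$$

For the identity, the hypothesis holds unless $\Phi(c)=\mu((-\infty,c))$. For the warm start, it holds unless $c$ is the mean of the data. In that case the side of the gap that does not contain the mean receives vanishing mass until the cutoff.

### 3.5 Lagrangian or Eulerian?

The Eulerian loss of [1] uses the residual $\partial_s\hat X_{s,t}+b_s\cdot\nabla\hat X_{s,t}$ instead. Consider its gradient flow at $t=1$, with the same normalization and inner product.

**Proposition 3.6 (Eulerian training).** *In any dimension, suppose that $b$ is smooth and uniformly Lipschitz in space. From the identity initialization, for $\tau\ge1$,*

$$
\mathbb E\big|\hat X^\tau_{0,1}(x_0)-X_{0,1}(x_0)\big|^2\le3e^{-\pi^2\tau/2}\,\mathbb E|x_1-x_0|^2 .
$$

This follows from the change of variables along characteristics that is also used in [6, 7]. We include it to compare the two losses under the same training model.

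## 4 Explicit Realizations

We now show that small $\sigma$ is not needed in high dimension, and examine two remedies available in [1]. The proofs are in Appendix C.

### 4.1 Two Gaussians in high dimension

Fix $\omega\in(0,\frac12)$, let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and consider the centered target

$$
\rho_1=(1-\omega)\,\mathsf N(-\omega\mathbf 1,\mathrm{Id})+\omega\,\mathsf N\big((1-\omega)\mathbf 1,\mathrm{Id}\big).
\tag{4.1}
$$

Let $\mathcal H$ be the open half-space of points closer to the mean of the lighter component. Then $\rho_1(\mathcal H)\to\omega$ as $d\to\infty$.

Restricting the loss to the strip $|t-s|\le1/K$ gives a training run on each interval $[k/K,(k+1)/K]$. The $K$-step sampler is the composition of these maps.

**Theorem 4.1 (Steps versus training time).** *For the target (4.1), fix $\varepsilon\in(0,1)$, initialize with the identity or the warm start, and let $d\to\infty$.*

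*(i) Let $K=o(\sqrt{d/\log d})$. For any training runs, and uniformly over*

$$
\tau\le\exp\Big(\frac{(1-\varepsilon)\,d}{8\,(1+(K-1)^2)}\Big),
$$

*the $K$-step sampler gives mass $o(1)$ to $\mathcal H$. Its squared Wasserstein error is at least $(\omega/4-o(1))\,d$.*

*(ii) For $K=1$, the plain run has $W_2(\hat\rho_1^\tau,\rho_1)\to0$ uniformly over $\tau\ge e^{(1+\varepsilon)d/8}$. The detached run has the same property after a time polynomial in $d$.*

On this target, Proposition 3.6 gives Eulerian convergence in time $O(\log d)$.

### 4.2 Can reweighting help?

**Theorem 4.2 (General weights).** *Let $\mu=\frac12(\delta_0+\delta_2)$ and initialize with the identity. For each $k\ge1$ there is $c_k>0$ with the following property. If $\sigma$ is small enough in terms of $k$, and the smooth weight satisfies $k^{-1}\sigma_t^{k}\le w_t\le k\,\sigma_t^{-k}$, then every training run has*

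$$
W_2^2(\hat\rho_1^\tau,\rho_1)\ge c_k\qquad\text{for all }\ \tau\le\sigma^{17}e^{1/(2\sigma^2)} .
$$

Here $e^\Lambda=\sigma e^{1/(2\sigma^2)}$, so the lower bound is $e^\Lambda$ up to a power of $\sigma$. The theorem covers every fixed smooth positive weight and every fixed power of the noise level.

## 5 Conclusion

In function space, the exponential factor in the Lagrangian error bound is the time needed to correct the mass on the two sides of a widest gap. Two losses with the same minimizer and no other critical points can therefore have exponentially different training times. On the targets studied here, a stop-gradient on the teacher removes the exponential.

The proofs use a scalar comparison principle. They do not cover general targets in higher dimension, weights that adapt to the residual, or optimizers that couple different times or seeds. In particular, they do not contradict the experiments of [1]. Whether parameter sharing lets a finite network avoid the slowdown remains open.

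## Appendix A. The probability flow of a Gaussian mixture

**The drift.** Let $Y\sim\mu$ be the mixture label. Given $Y$, the interpolant has law $\mathsf N(tY,\sigma_t^2)$. Let $m_t(y)$ and $V_t(y)$ be the mean and variance of $Y$ given $I_t=y$, so that $m_t'=tV_t/\sigma_t^2\ge0$. Put $\lambda_t=t/\sigma_t$. This increases from $0$ to $1/\sigma$, with $\dot\lambda_t=(1-t)/\sigma_t^3$. Gaussian conditioning gives

$$
b_t(y)=\frac{\dot\sigma_t}{\sigma_t}\,y+\frac{1-t}{\sigma_t^2}\,m_t(y),\qquad
b_t'(y)=\frac{\dot\sigma_t}{\sigma_t}+\lambda_t\dot\lambda_tV_t(y)\ \ge\ \frac{\dot\sigma_t}{\sigma_t}.
\tag{A.1}
$$

The function $\sigma_t$ is convex and satisfies

$$
|\dot\sigma_t|\le\sqrt2,\qquad \max(1-t,\sigma/\sqrt2)\le\sigma_t\le1,\qquad\int_0^1\sigma_t^{-2}dt=\frac{\pi}{2\sigma}.
$$

The posterior variance is at most $R^2$, and the third central moment is at most $2R^3$ in absolute value. Hence $|b_t'|$, $|b_t''|$ and $1/\sigma_t$ are all at most $L$.

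**Trajectories.** Along a teacher trajectory $y_t$, the variable $q=y_t/\sigma_t$ satisfies $\dot q=\dot\lambda_tm_t(y_t)$. Consequently

$$
X_{0,1}(x)-\sigma x\ \text{ is nondecreasing with values in }[-R,R],\qquad
\Big|\frac{X_{1,t}(z)}{\sigma_t}-\frac z\sigma\Big|\le\frac R\sigma .
\tag{A.2}
$$

For constants $\nu$ and $\beta$, the path $v=\nu t+\beta\sigma_t$ has residual

$$
r[v]=\frac{1-t}{\sigma_t^2}\big(\nu-m_t(v)\big).
\tag{A.3}
$$

**Backward stability.** For two paths $v,\tilde v$ and $t\le t_1$, variation of constants gives

$$
(v-\tilde v)(t)=G(t,t_1)\,(v-\tilde v)(t_1)-\int_t^{t_1}G(t,s)\,\big(r[v]-r[\tilde v]\big)(s)\,ds .
\tag{A.4}
$$

Here $G(t,s)=\exp(-\int_t^s\bar b')$, where $\bar b'$ is the average of $b'$ over the segment between the paths. By (A.1),

$$
e^{-L(s-t)}\le G(t,s)\le\sigma_t/\sigma_s\le L .
$$

**Density.** Define $\ell_t(y)=-\log(\sqrt{2\pi}\,\sigma_t\rho_t(y))$. Then

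$$
\frac{\operatorname{dist}(y,tS)}{\sigma_t}\le\sqrt{2\ell_t(y)}\le\frac{|y|+tR}{\sigma_t},\qquad
|\partial_y\log\rho_t(y)|\le\frac{\sqrt{2\ell_t(y)}}{\sigma_t}.
\tag{A.5}
$$

To see this, put $\xi=(y-tY)/\sigma_t$. The first pair of bounds follows from $e^{-\ell_t(y)}=\int e^{-\xi^2/2}d\mu$. Under the posterior, $\mathbb Ee^{\xi^2/2}=e^{\ell_t(y)}$ and $\partial_y\log\rho_t=-\mathbb E\xi/\sigma_t$. Jensen's inequality then gives the last bound, which is known from empirical Bayes theory [14].

## Appendix B. Proofs for Section 3

### B.1 Comparison

**Lemma B.1.** *Let $u$ solve (3.2), let $s\le t_0<t_1$, and let $v\in C^{2,1}([t_0,t_1]\times[0,T])$. Suppose that*

$$
\partial_\tau v\ge\eta\,\mathcal N[v],\qquad r[v](t_1,\tau)\ge0,
$$

*and that $u\le v$ when $\tau=0$ and when $t=t_0$. Then $u\le v$ throughout. The same holds with all inequalities reversed, and for the detached run.*

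*Proof.* The terms containing $b'\dot v$ cancel in (3.1), so

$$
\mathcal N[v]=\partial_t(w\dot v)-f(t,v),\qquad f=\partial_t(wb)+wbb' .
$$

The difference $\Delta=u-v$ therefore satisfies

$$
\partial_\tau\Delta\le\eta\,(w\ddot\Delta+c_1\dot\Delta+c_2\Delta),\qquad \dot\Delta(t_1,\tau)\le c_3\Delta(t_1,\tau),
$$

with bounded coefficients $c_i$. The detached run gives inequalities of the same form.

Take $k>\sup|c_3|$ and $k'>\sup(wk^2+|c_1|k+|c_2|)$. Suppose that $e^{-kt-k'\tau}\Delta$ has a positive maximum. It is not attained at $\tau=0$ or $t=t_0$. It is not attained at $t=t_1$, where the $t$-derivative would be negative. At any other maximum point, $\dot\Delta=k\Delta$, $\ddot\Delta\le k^2\Delta$ and $\partial_\tau\Delta\ge k'\Delta$. This contradicts the choice of $k'$. ∎

In particular, every teacher trajectory is both an upper and a lower barrier. We also need a bound that is uniform in $\sigma$.

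**Lemma B.2.** *Let $w\equiv1$, $s=0$ and $|u(\cdot,0)|\le U$. Then $|u(t,\tau)|\le\max(3R,U)\,t+U\sigma_t$ for all $t$ and $\tau$.*

*Proof.* Let $\nu=\max(3R,U)$ and $v=\nu t+U\sigma_t$. Then $v\ge U$, and $r[v]\ge0$ by (A.3). It remains to show that $\mathcal N[v]=U\ddot\sigma_t-f(t,v)\le0$.

The function $f=\partial_tb+bb'$ is the acceleration of teacher trajectories. Differentiate $y_t=\sigma_tq$ twice, using $\dot q=\dot\lambda m$ and $\sigma_t\lambda_t=t$. This gives

$$
f=\ddot\sigma_t\,(q-\lambda m)+\sigma_t\dot\lambda\,\frac{dm}{dt}.
$$

The posterior is proportional to $e^{\lambda qY-\lambda^2Y^2/2}\mu(dY)$, so

$$
\frac{dm}{dt}=\dot\lambda\,\operatorname{Cov}\big(Y,\ (q+\lambda m)Y-\lambda Y^2\big).
$$

At the point $(t,v(t))$ we have $q=\nu\lambda+U\ge3\lambda R$. The second argument of the covariance is then nondecreasing on $[-R,R]$, so $dm/dt\ge0$. Also $q-\lambda m\ge U$ and $\ddot\sigma_t\ge0$. Hence $f\ge U\ddot\sigma_t$, and Lemma B.1 gives $u\le v$. The lower bound is symmetric. ∎

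### B.2 A slowly moving barrier

**Lemma B.3.** *Let $t_1-t_0\ge1/L$. Let $\psi$ be a $C^2$ path on $[t_0,t_1]$ whose weighted residual $p=w\,r[\psi]$ satisfies*

$$
p<0,\qquad \dot p+\big(b_t'(\psi)-1\big)p\le0 .
\tag{B.1}
$$

*Put $F=|p(t_1)|$ and assume that $15LF\le\min w$. If $u(\cdot,0)\le\psi$ on $[t_0,t_1]$ and $u(t_0,\tau)\le\psi(t_0)$ for all $\tau$, then*

$$
u(t_1,\tau)\le\psi(t_1)+L^{-2}\qquad\text{for }\ \tau\le(30L^3F)^{-1}.
$$

*Proof.* Let $E=[t_1-1/L,t_1]$. By (B.1), $\partial_t|p|\ge-L|p|$, so $|p|\le eF$ on $E$. Choose a $C^1$ cutoff $0\le\chi\le1$ with $\chi=1$ off $E$, $\chi(t_1)=0$ and $|\dot\chi|\le2L$. Define $v(\cdot,\tau)$ by solving backward in $t$:

$$
\dot v=b_t(v)+\chi p/w,\qquad v(t_1,\tau)=\psi(t_1)+\delta(\tau),\qquad \delta(\tau)=\tfrac12L^{-2}+15LF\tau .
$$

On the stated range of $\tau$ we have $\delta\le L^{-2}$.

Apply (A.4) to $v$ and $\psi$. Their residuals differ by $(1-\chi)|p|/w\ge0$, which is supported on $E$. For $s\in E$ we have $G(t,s)\le e\,G(t,t_1)$. The integral in (A.4) therefore lies between $0$ and

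$$
G(t,t_1)\,\frac{e^2F}{L\min w}\le\frac{G(t,t_1)}{2L^2}.
$$

It follows that $0\le v-\psi\le L\delta\le1/L$, and hence $b_t'(v)\ge b_t'(\psi)-1$. Since $p<0$, (B.1) gives

$$
\mathcal N[v]=\chi\big(\dot p+b_t'(v)p\big)+\dot\chi p\le2eLF\,\mathbb 1_E .
$$

On the other hand,

$$
\partial_\tau v=15LF\exp\Big(-\int_t^{t_1}b'(v)\Big)
$$

is positive everywhere, and on $E$ it is at least $15LF/e>2eLF$. Thus $\partial_\tau v\ge\eta\mathcal N[v]$ for every $\eta\in[0,1]$. Finally $r[v](t_1)=0$, so Lemma B.1 gives $u\le v$. ∎

The next lemma constructs a path $\psi$ for which $F$ is controlled by the density at its endpoint.

**Lemma B.4.** *Let $w\equiv1$ and $\zeta(t)=X_{t_1,t}(z)$. Suppose that $u(\cdot,0)\le\zeta$ on $[t_0,t_1]$ and that $|u(t_0,\tau)|\le M$ for all $\tau$. Choose $h\in[1/L,\,t_1-t_0]$ with $t_0+h<1$, and set*

$$
A=\frac{4h\,(M/h+R)^2}{(1-t_0-h)^2},\qquad \Sigma=\int_{t_0}^{t_1}\frac{dt}{\sigma_t^2},
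$$

$$
H=\Big(\frac{\operatorname{dist}(z,t_1S)}{\sigma_{t_1}}-\frac{M+t_0R}{1-t_0}-4\sqrt{A\Sigma}\Big)_+,\qquad T=\frac{e^{H^2/2}}{400L^5\sqrt A}.
$$

*If $T\ge1$, then $u(t_1,\tau)\le z+L^{-2}$ for all $\tau\le T$.*

*Proof.* If $M\le\zeta(t_0)$, compare $u$ with $\zeta$. Otherwise $0<M-\zeta(t_0)\le2M$, because $\zeta(t_0)\ge u(t_0,0)\ge-M$.

*Construction.* Let $\psi$ minimize $\int_{t_0}^{t_1}e^{-t}r[\psi]^2dt$ subject to $\psi(t_0)=M$ and $\psi(t_1)=z$. Since $b$ is Lipschitz, this functional is coercive and weakly lower semicontinuous on $H^1$, so a minimizer exists. It is smooth, and its residual $r$ solves the Euler–Lagrange equation

$$
\dot r+\big(b_t'(\psi)-1\big)r=0 .
\tag{B.2}
$$

Thus $r$ has constant sign. By (A.4) and $M>\zeta(t_0)$, we have $r<0$ and $\psi\ge\zeta$. In particular (B.1) holds.

*The action is moderate.* Consider the competitor

$$
\zeta(t)+\big(M-\zeta(t_0)\big)\frac{\sigma_t}{\sigma_{t_0}}\Big(1-\frac{t-t_0}{h}\Big)_+ .
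$$

Its residual vanishes after $t_0+h$. Before that time, (A.1) bounds the residual by $2(M/h+R)/(1-t_0-h)$. Hence $\int r^2\le eA$.

By Cauchy–Schwarz, $D:=\int|r|/\sigma_t\,dt\le\sqrt{eA\Sigma}$. By (B.2), $|r|\ge|r(t_0)|/e$ on $[t_0,t_0+1/L]$, so $|r(t_0)|\le e^{3/2}\sqrt{LA}$.

*The stretching is large.* Let

$$
B=\int_{t_0}^{t_1}\Big(b_t'(\psi)-\frac{\dot\sigma_t}{\sigma_t}\Big)dt ,
$$

whose integrand is nonnegative. The continuity equation $\partial_t\rho+\partial_y(b\rho)=0$ gives

$$
\frac d{dt}\ell_t(\psi)=b_t'(\psi)-\frac{\dot\sigma_t}{\sigma_t}-r\,\partial_y\log\rho_t(\psi).
$$

Put $Q=\max_t\sqrt{2\ell_t(\psi(t))}$. Integrating up to the maximizing time and using (A.5), we find

$$
Q^2\le2\ell_{t_0}(M)+2B+2QD .
$$

Therefore $Q\le\sqrt{2\ell_{t_0}(M)}+\sqrt{2B}+2D$. Since $Q\ge\sqrt{2\ell_{t_1}(z)}$, the bounds in (A.5) yield $\sqrt{2B}\ge H$.

*Conclusion.* Integrating (B.2),

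$$
F=|r(t_0)|\,e^{t_1-t_0}\,\frac{\sigma_{t_0}}{\sigma_{t_1}}\,e^{-B}\le13L^2\sqrt A\,e^{-H^2/2}\le\frac1{30L^3T}.
$$

As $T\ge1$, we have $15LF\le1$, and Lemma B.3 applies. ∎

**Proof of Theorem 3.3(i).** Choose $z'<z$ with $z'>\max(a,u(1,0))$ and $(z'-a)^2>(1-\varepsilon)(z-a)^2$. Then $a$ is the unique point of $S$ nearest to $z'$.

At the point $y=tz'$, the posterior is proportional to $e^{-\lambda_t^2(z'-Y)^2/2}\mu(dY)$. It concentrates at $a$ as $\lambda_t\to\infty$. So there is $\lambda_*$, independent of $\sigma$, such that $m_t(tz')\le z'$ whenever $\lambda_t\ge\lambda_*$.

Fix $t_0<1$ with $t_0/(1-t_0)>\lambda_*$ and $u(t,0)\le tz'$ on $[t_0,1]$. For small $\sigma$ we have $\lambda_{t_0}\ge\lambda_*$. By (A.3), the line $tz'$ then has nonnegative residual on $[t_0,1]$. By (A.4),

$$
u(t,0)\le tz'\le X_{1,t}(z')\qquad\text{on }[t_0,1].
$$

Lemma B.2 provides a bound $M$ independent of $\sigma$. Apply Lemma B.4 at $z'$ with $h=(1-t_0)/2$. Then $A$ is independent of $\sigma$ and $\Sigma\le\pi/2\sigma$, so

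$$
H=\frac{z'-a}{\sigma}-O(\sigma^{-1/2}),\qquad \log T=\frac{(z'-a)^2}{2\sigma^2}-O(\sigma^{-3/2}).
$$

Since $z'+L^{-2}<z$ for small $\sigma$, the claim follows. ∎

### B.3 A barrier that forces convergence

Let $j_t(y)=\partial_yX_{t,0}(y)$. Differentiating the Eulerian equation for $X_{t,0}$ gives $\partial_tj+b\,\partial_yj=-b'j$. From the formula $j_t(y)=\exp(-\int_0^tb_s'(X_{t,s}(y))\,ds)$ and Appendix A we obtain

$$
0<j_t\le1/\sigma_t,\qquad|\partial_yj_t|\le L^3,\qquad 1/j_1\le e^{\Lambda}.
$$

For a seed $x$, put $U=R(1+|x|)$ and $z_0=-R-2(U+1)$. By (A.2), $X_{1,t}(z_0)\le-U-1$ for all $t$. Comparison with this trajectory, and with the one ending at $-z_0$, gives

$$
|u(1,\tau)|\le|z_0|\qquad\text{for all }\tau .
\tag{B.3}
$$

**Lemma B.5.** *Let $\delta\in(0,1]$ and $z_0\le z\le X_{0,1}(x-\delta)$, and put $J=\max_{[z_0,z]}1/j_1$. The plain run satisfies*

$$
u(1,\tau)\ge z\qquad\text{for all }\ \tau\ge10\,(2+|x|)\,L^4J/\delta .
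$$

*The detached run satisfies the same statement with $J$ replaced by $1$.*

*Proof.* Let $\alpha=\sigma\delta/(2L^3)$. For $y\in[z_0,z]$, let $v^y$ solve

$$
\dot v=b_t(v)-\alpha e^{-t}j_t(v),\qquad v(1)=y .
$$

Its residual $r$ is negative. By (A.4),

$$
0\le v^y(t)-X_{1,t}(y)\le\frac{\pi\alpha}{2\sigma}\le\delta .
$$

Hence $v^{z_0}\le u(\cdot,0)$, and $v^y(0)\le x$ for every $y\in[z_0,z]$.

Put $\gamma(t)=\alpha e^{-t}(\partial_yj_t)(v^y)$, so that $|\gamma|\le\frac12$. Along $v^y$ we have $\frac d{dt}\log j_t=-b'-\gamma$. Since $\exp(-\int_t^1b')\le1/\sigma$, this gives $j_t(v^y)\ge\sigma e^{-1/2}j_1(y)$. Therefore

$$
\mathcal N[v^y]=(1+\gamma)|r|\ge\frac{\alpha\sigma}{2e^{3/2}J},\qquad
0<\partial_yv^y=\exp\Big(-\int_t^1(b'-\gamma)\Big)\le\frac{e^{1/2}}{\sigma}.
$$

So $v^{y(\tau)}$ is a lower barrier when $y(\tau)$ moves from $z_0$ to $z$ at speed $\alpha\sigma^2/(15J)$. After it arrives, $v^z$ is a stationary lower barrier. By (A.2), $z-z_0\le4R(2+|x|)$. The travel time is thus at most

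$$
\frac{120R\,(2+|x|)L^3J}{\sigma^3\delta}\le\frac{10\,(2+|x|)L^4J}{\delta}.
$$

For the detached run, prescribe the residual $r=-\alpha(1-t)$ instead. Again $0\le v^y-X_{1,t}(y)\le\delta$. The detached operator equals $\dot r=\alpha$, and $0<\partial_yv^y\le1/\sigma$. The barrier may therefore move at speed $\alpha\sigma$, which exceeds the previous speed with $J=1$. ∎

**Proof of Theorem 3.3(ii).** Let $F_1$ be the distribution function of $\rho_1$, so that $X_{0,1}=F_1^{-1}\circ\Phi$. Fix $\delta\in(0,1]$ with $\Phi(x-\delta)>\mu((-\infty,a])$. Since $F_1(z)\to\mu((-\infty,a])$, we have $z\le X_{0,1}(x-\delta)$ for small $\sigma$.

By Lemma B.5, it suffices to bound $1/j_1(y)=\varphi(\xi)/\rho_1(y)$ on $[z_0,z]$, where $\xi=X_{1,0}(y)$. For $\theta>0$, compactness gives

$$
\underline\mu(\theta):=\inf_{y\in S}\mu([y-\theta,y+\theta])>0 .
$$

If $\min S\le y\le z$, then $\operatorname{dist}(y,S)\le z-a$ by hypothesis. Hence

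$$
1/j_1(y)\le\underline\mu(\theta)^{-1}\exp\big((z-a+\theta)^2/2\sigma^2\big).
$$

If $y\le\min S$, then $\xi\le0$. We use the Mills ratio bounds $\frac12\Phi(s)\le\varphi(s)\le(1+|s|)\Phi(s)$ for $s\le0$. They give $\rho_1(y)\ge F_1(y)/2\sigma=\Phi(\xi)/2\sigma$. Together with (A.2), this yields

$$
1/j_1(y)\le2\sigma(1+|\xi|)\le2(1+|z_0|+R).
$$

Taking $\theta$ small completes the proof. ∎

**Proof of Proposition 3.4.** Apply Lemma B.5 with $z=X_{0,1}(x-\delta)$, and apply its mirror image. For $|x|\le1/\delta$ and $\tau$ in the stated range,

$$
X_{0,1}(x-\delta)\le\hat X^\tau_{0,1}(x)\le X_{0,1}(x+\delta).
$$

By (A.2), this interval has length at most $4R$. Its Gaussian mean length is at most $2\delta+4R\delta/\sqrt{2\pi}\le4R\delta$. These seeds therefore contribute at most $16R^2\delta$.

For the other seeds, (B.3) and (A.2) bound the error by $6R(1+|x|)$. They contribute at most $36R^2\delta\,\mathbb E[|x_0|(1+|x_0|)^2]$. ∎

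**Proof of Corollary 3.5.** By (A.1),

$$
\Lambda=\log\sigma+\int_0^{1/\sigma}\lambda\,\overline V(\lambda)\,d\lambda ,
\tag{B.4}
$$

where $\overline V(\lambda)$ is the supremum over $\xi\in\mathbb R$ of the variance of the law proportional to $e^{-\lambda^2(\xi-Y)^2/2}\mu(dY)$.

By continuity, some $\xi$ puts mass $\frac12$ on each side of the widest gap. Hence $\overline V\ge g^2/4$.

Conversely, fix $\theta>0$. The set $\{Y\in S:|Y-\xi|\le\operatorname{dist}(\xi,S)+2\theta\}$ has diameter at most $g+4\theta$. Its complement has mass at most $e^{-3\lambda^2\theta^2/2}/\underline\mu(\theta)$, uniformly in $\xi$. Thus $\overline V(\lambda)\to g^2/4$ as $\lambda\to\infty$, and $\Lambda\sim g^2/8\sigma^2$.

The upper bound now follows from Proposition 3.4. For the lower bound, take any sequence $\sigma\to0$ and times $\tau\le e^{(1-\varepsilon)\Lambda}$. Theorem 3.3(i) with $z=c$ and $\varepsilon/2$, followed by Fatou's lemma, gives

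$$
\liminf\hat\rho_1^\tau\big((-\infty,c)\big)\ge\mu\big((-\infty,c)\big)+\kappa .
$$

For small fixed $\theta>0$, the target mass below $c+g/2-\theta$ tends to $\mu((-\infty,c))$. Every coupling therefore moves mass at least $\kappa-o(1)$ by a distance at least $g/2-\theta$. Let $\theta\to0$. ∎

**Proof of Proposition 3.6.** Put

$$
\Delta(s,x)=\hat X_{s,1}(X_{0,s}(x))-X_{0,1}(x).
$$

Since $X_{0,s}$ carries $\rho_0$ to $\rho_s$, this substitution is an affine isometry onto $L^2(\rho_0\,dx\,ds)$. It turns the loss into $\frac12\int_0^1\mathbb E|\partial_s\Delta|^2ds$, with $\Delta(1,\cdot)=0$. The gradient flow is therefore $\partial_\tau\Delta=\partial_s^2\Delta$, with $\partial_s\Delta(0,\cdot)=0$.

Expand in the basis $\sqrt2\cos((n+\frac12)\pi s)$ and apply Cauchy–Schwarz:

$$
|\Delta^\tau(0,x)|^2\le2\sum_{n\ge0}e^{-2(n+1/2)^2\pi^2\tau}\int_0^1|\Delta^0(s,x)|^2ds .
$$

For $\tau\ge1$ the prefactor is at most $3e^{-\pi^2\tau/2}$. For the identity initialization, Jensen's inequality gives

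$$
\mathbb E|\Delta^0(s,x_0)|^2\le\int_0^1\mathbb E|b_t(I_t)|^2dt\le\mathbb E|x_1-x_0|^2 .\qquad∎
$$

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.1.** Use an orthonormal basis whose first vector is $\mathbf 1/\sqrt d$. The target is then a product, and both (3.2) and the initializations decouple across coordinates. The first coordinate satisfies Assumption 3.1 with

$$
\sigma=1,\qquad R=\sqrt d,\qquad\mu=(1-\omega)\delta_{-\omega R}+\omega\delta_{(1-\omega)R}.
$$

The other coordinates have $\mu=\delta_0$ and $\sigma=R=1$. The half-space $\mathcal H$ consists of the points whose first coordinate exceeds $c=(\frac12-\omega)\sqrt d$.

*(i)* We work in the first coordinate. On the line $ct$ the posterior equals the prior, so $m_t(ct)=0$. For $0\le\nu\le c$ we thus have $m_t(\nu t)\le0$, and the line $\nu t$ has nonnegative residual by (A.3). By (A.4),

$$
X_{t',t}(\nu t')\ge\nu t\qquad\text{for }t\le t' .
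\tag{C.1}
$$

*The first step.* Fix the seed $x$. Both initializations satisfy $|u(t,0)|\le|x|$. Set

$$
\nu=c-1,\qquad t_1=1/K,\qquad z=\nu t_1,\qquad t_0=(1+|x|)/\nu,\qquad h=1/R .
$$

For large $d$ these are admissible in Lemma B.4, and (C.1) gives $u(t,0)\le X_{t_1,t}(z)$ on $[t_0,t_1]$. Lemma B.2 allows $M=3Rt_0+|x|=O(1)$. Hence $A=O(R)$, and also $\Sigma\le2/K$. Since $\lambda_{t_1}=(1+(K-1)^2)^{-1/2}$, we obtain

$$
H\ge\frac{R}{2\sqrt{1+(K-1)^2}}-O\big(1+\sqrt{R/K}\big).
$$

The hypothesis on $K$ gives $\log d=o(R^2/K^2)$. Therefore

$$
\log T\ge(1-o(1))\,\frac{d}{8\,(1+(K-1)^2)} .
$$

For large $d$, the first step thus ends at or below $\nu t_1+L^{-2}\le ct_1$, throughout the stated range of $\tau$.

*Later steps.* Consider a step from $s$ to $t'$ with input $y\le cs$. We claim that its initial path lies at or below the line $ct$. This is clear for the identity.

For the warm start, $b_s'\ge\dot\sigma_s/\sigma_s\ge-1/(1-s)$, so the map $y\mapsto y+(t-s)b_s(y)$ is nondecreasing. Its value at $y=cs$ is at most $ct$, because $b_s(cs)\le c$ by (A.3). This proves the claim.

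By (C.1), the initial path lies below the teacher trajectory $X_{t',t}(ct')$. Lemma B.1 then keeps the output at or below $ct'$ for all training times.

By induction, the final sample lies outside $\mathcal H$. This holds for each fixed $x$ once $d$ is large, so the mass of $\mathcal H$ tends to zero. The target has mass $\omega-o(1)$ at distance at least $(\frac12-o(1))\sqrt d$ from the complement of $\mathcal H$. This gives the Wasserstein bound.

*(ii)* By (B.4), $\Lambda=d/8$ in the first coordinate and $\Lambda=0$ in the others. Apply Proposition 3.4 to each coordinate with $\delta=d^{-2}$. The total squared error is $O(1/d)$ after time $O(d^{14}e^{d/8})$ for the plain run, and after time $O(d^{14})$ for the detached run. ∎

**Proof of Theorem 4.2.** Here $R=2$. By symmetry, the line $y=t$ is a teacher trajectory, and

$$
V_t(t+\Delta)=1-\tanh^2(t\Delta/\sigma_t^2).
$$

For a constant $\theta>0$ to be chosen, set

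$$
p(t)=-\theta\,\sigma_t^{-1}e^{2t-\lambda_t^2/2},
$$

and let $\psi$ solve $\dot\psi=b_t(\psi)+p/w$ with $\psi(1)=1$. By (A.4), the offset $\Delta=\psi-t$ equals

$$
\Delta(t)=\int_t^1G(t,s)\,\frac{|p(s)|}{w_s}\,ds\ge0 .
$$

For $s\ge t$, convexity gives $\sigma_s\le\max(\sigma_t,\sigma)\le\sqrt2\,\sigma_t$. Also $1/\sigma_s\le1+\lambda_s$. The lower bound on $w$ then yields

$$
\Delta(t)\le21k\theta\,\sigma_t^4\,\sup_{\lambda\ge0}(1+\lambda)^{k+5}e^{-\lambda^2/2}.
$$

Choose $\theta$, depending only on $k$, so that $\Delta\le\sigma_t^4$. Then $1-V_t(\psi)\le\sigma_t^4$. Since $\lambda_t\dot\lambda_t\le\sigma_t^{-4}$,

$$
\dot p+\big(b_t'(\psi)-1\big)p=p\,\big(1-\lambda_t\dot\lambda_t(1-V_t(\psi))\big)\le0 .
$$

This is (B.1).

For $0\le t\le s\le\frac12$, both $G(t,s)$ and $|p(s)|/w_s$ are bounded below by positive constants that depend only on $k$. Hence there is $x_*\in(0,\frac14]$, depending only on $k$, with $\Delta\ge x_*$ on $[0,\frac14]$. Since $\psi(t)\ge t$, we have $\psi\ge x_*$ on all of $[0,1]$. So $\psi$ lies above the initial path of every seed $x\le x_*$.

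Finally $F=\theta e^2\sigma^{-1}e^{-1/(2\sigma^2)}$. For small $\sigma$ this gives $15LF\le\min w$ and $(30L^3F)^{-1}\ge\sigma^{17}e^{1/(2\sigma^2)}$. By Lemma B.3, the student keeps mass at least $\Phi(x_*)>\frac12$ at or below $1+L^{-2}$ for that long. The target has mass $\frac12-o(1)$ within $o(1)$ of the point $2$. The claim follows with $c_k=\frac12\big(\Phi(x_*)-\frac12\big)$. ∎
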